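# Anchoring as a Resource: Tight Sample Complexity of Preference Estimation in the Nah Bandit with Gaussian Options

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Nah Bandit of Zhou, Cho and Wu, a recommendation attracts the user, but she may refuse it and choose another option. They bound the number of rounds needed to estimate her preferences from two options per round. We determine how far this bound can be improved by using every option and by choosing the recommendations.

Consider $A\ge3$ independent standard Gaussian options in dimension $d\ge\ln A$, and let $b\sim\sqrt{2\ln A}$ be the typical utility of the best one. A logit user with known inverse temperature $\beta$ adds an unknown bonus $\gamma\in[0,b]$ to the recommended option. For accuracy $\epsilon\le 1/(6400b)$ and success probability $3/4$, the sample complexity of estimating her unit preference vector is

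$$\Theta\Big(d\ln\frac1{b\epsilon}+\frac d{\beta^2\epsilon^2}+\frac d{\rho\beta\epsilon^2}+\frac d{\rho\epsilon}\Big),\qquad \rho=b\,e^{\gamma b-\gamma^2/2}.$$

If recommendations cannot depend on her earlier choices, the same formula holds with $b$ in place of $\rho$. Since $\rho$ can be of order $A$, anchoring can speed up learning by a factor of order $A/\sqrt{\ln A}$, and adaptivity is necessary for this gain. An algorithm using $O(Ad)$ operations per round attains both bounds.

## I. Introduction

A recommendation in a shop or on a road does not remove the other options. Zhou, Cho and Wu [1] formalize this situation as the Nah Bandit. In their user non-compliance model, the user makes a logit choice from the whole menu, and an anchoring parameter raises the utility of the recommended option. Their Expert with Clustering algorithm begins by fitting this model to each training user.

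Theorem 1 of [1] analyzes this fit when only the chosen option and one other are retained. If the difference of their contexts is standard Gaussian and the user is nearly noiseless, then $O(d\ln(1/\epsilon)/\epsilon)$ rounds give accuracy $\epsilon$. The authors remark that using all options typically works better. The theorem does not quantify this, and its Gaussian hypothesis excludes a $0/1$ recommendation feature. It therefore leaves open the effect of both the menu size and the anchoring.

We determine both effects for Gaussian options. A nearly noiseless user reveals fine information only when she is almost indifferent. Near-ties between the two best options become more frequent as the menu grows, but only by a factor of order $\sqrt{\ln A}$. Anchoring offers another source of ties. Recommending an option whose utility lies $\gamma$ below the best makes the user indifferent, and options are much denser at that depth. To find such an option, however, the provider must use what it has already learned.

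**Table I.** Rounds needed for a noiseless user, with $A\ge3$, $d\ge\ln A$, $0\le\gamma\le b$ and sufficiently small $\epsilon$ (Corollary 1).

| Data | Rounds |
|---|---|
| Chosen option and one random other, no anchoring | $\Omega\big(dA/(\epsilon\sqrt{\ln A})\big)$ |
| All options, non-adaptive recommendations | $\Theta\big(d/(\epsilon\sqrt{\ln A})\big)$ |
| All options, adaptive recommendations | $\Theta\big(d/(\epsilon\rho)\big)$, which is $\Theta\big(d/(\epsilon A)\big)$ at $\gamma=b$ |

### A. Contributions

Under the assumptions stated in the abstract, we prove the following.

1. Lower bounds for all adaptive and all non-adaptive learners, at every temperature (Theorem 1).
2. A lower bound for the two-option update with a random second option and a noiseless, unanchored user. At high accuracy it loses at least a constant times $A$ (Theorem 2).
3. Upper bounds that match Theorem 1 up to absolute constants, by an algorithm that is not told the anchoring strength (Theorem 3).

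## II. Related Works

### A. Logistic Regression with Gaussian Design

The bound in [1] is derived from Hsu and Mazumdar [2]. Up to logarithms, they identify the three regimes $d/(\beta^2\epsilon^2)$, $d/(\beta\epsilon^2)$ and $d/\epsilon$ for binary responses. The noiseless rate $\Theta(d/\epsilon)$ is due to Long [3]. Chardon, Lerasle and Mourtada [4] give sharp guarantees for maximum likelihood, and Chen and Mazumdar [5] give a minimax estimator of both direction and norm.

These works treat passive binary observations. Our bounds are also tight in the menu size and the anchoring strength, and they cover adaptive data.

### B. Multinomial Choice and Active Learning

Mukherjee, Banerjee and Ritov [6] analyze score estimators for multinomial choice under margin conditions. Lee and Oh [7] and Zhao and Jun [8] study learners that select assortments or comparisons. Our provider cannot select the menu and is charged for every round.

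Our algorithm combines the shrinking margins of Balcan, Broder and Zhang [9] with the averaging estimator of Servedio [10]. Logit weights with Gaussian utilities form Derrida's random energy model [11], whose freezing point $\sqrt{2\ln A}$ appears as our first temperature threshold.

### C. Learning under Non-compliance

Della Penna, Reid and Balduzzi [12] study regret when compliance is observed. Ngo et al. [13] use recommendations as instruments for estimating treatment effects. Here no outcome is observed beyond the choice itself, and the target is the preference vector.

## III. Preference Estimation in the Nah Bandit

### A. Definition

We use the model of [1] with the indicator of the recommendation as the anchoring feature.

**Definition 1.** A user has a preference vector $\theta\in S^{d-1}$, an anchor $\gamma\ge0$ and an inverse temperature $\beta\in(0,\infty]$. In each round, the provider sees a fresh menu $X=(x_1,\dots,x_A)$ of independent $\mathcal N(0,\mathbf I_d)$ contexts. It recommends $r\in[A]$ and observes

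$$y=\arg\max_a\big\{\theta^\top x_a+\gamma\mathbf 1_{a=r}+G_a/\beta\big\},$$

where the $G_a$ are fresh independent standard Gumbel variables.

For finite $\beta$, option $a$ is thus chosen with probability $p_a\propto\exp(\beta(\theta^\top x_a+\gamma\mathbf 1_{a=r}))$.

### B. Problem Formulation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $b>0$ by $A\phi(b)=b$, and put

$$\rho(\gamma)=A\phi(b-\gamma)=b\,e^{\gamma b-\gamma^2/2}.$$

On $[0,b]$, this function increases from $b$ to $A/\sqrt{2\pi}$, and its logarithm is $b$-Lipschitz. Throughout, we assume

$$A\ge3,\qquad d\ge\ln A,\qquad 0<\epsilon\le\frac1{6400\,b}.\tag{1}$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. The definition of $b$ gives $b>0.8$ and $b^2/2\le\ln A\le Cb^2$.

Fix an interval $\Gamma\subseteq[0,b]$ of length $1/(4b)$, and write $\rho=\rho(\min\Gamma)$. Across $\Gamma$, the value $\rho(\gamma)$ changes by at most a factor $e^{1/4}$. A possibly randomized learner knows $d,A,\beta,\epsilon,\Gamma$. It *succeeds* if, for every $\theta$ and every $\gamma\in\Gamma$, its output satisfies $\|\hat\theta-\theta\|\le\epsilon$ with probability at least $3/4$.

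Let $T_{\rm ad}$ be the least number of rounds in which some learner succeeds. Let $T_{\rm na}$ be the same quantity for *non-adaptive* learners, whose recommendations may depend on the menus but not on the user's choices. Both will be expressed through

$$\Psi(x)=d\Big(\ln\frac1{b\epsilon}+\frac1{\beta^2\epsilon^2}+\frac1{x\beta\epsilon^2}+\frac1{x\epsilon}\Big).$$

## IV. Lower Bounds

### A. Learning from All Options

**Theorem 1 (Lower Bounds for Preference Estimation).** *Under (1), for every $\beta\in(0,\infty]$ and every interval $\Gamma$ as above,*

$$T_{\rm ad}\ge c\,\Psi(\rho),\qquad T_{\rm na}\ge c\,\Psi(b).$$

*The first bound holds even if $\gamma\in\Gamma$ is fixed and known.*

The proof is in Appendix B. It uses Fisher information for the two terms involving $\beta$. For the other two, it splits each response into the user's unanchored favorite and one compliance bit. The provider can influence only the bit.

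The same proof limits the value of anchors outside our range. If $\beta=\infty$, $\gamma>b$ and $\epsilon\le1/(6400\gamma)$, every learner needs $cd/(A\epsilon)$ rounds.

### B. The Two-Option Update

The rule for selecting the second option is left open in [1]. We consider a uniform choice.

**Theorem 2 (Cost of the Two-Option Update).** *Assume (1), $\gamma=0$ and $\beta=\infty$. Suppose that an estimator sees only $(x_y,x_j)$ in each round, where $j$ is uniform on $[A]\setminus\{y\}$. If it has error at most $\epsilon$ with probability at least $3/4$ for every $\theta$, then it needs at least*

$$c\,d\min\Big\{\frac1{b^2\epsilon^2},\frac A{b\epsilon}\Big\}$$

*rounds.*

The proof is in Appendix C. This does not contradict [1], because selecting the winner of a large menu changes the distribution of the pair. It shows that the Gaussian hypothesis on the pair cannot be replaced by a Gaussian hypothesis on the menu.

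## V. Anchored Probing

### A. General Framework

For a vector $g$, let $M(g)$ be its largest coordinate and $m$ the index of that coordinate. Put

$$D_a=M(g)-g_a,\qquad Z(g)=\sum_a e^{-2bD_a}.$$

The algorithm keeps a unit vector $v$ estimating $\theta$. It looks for options that would tie with the best one after receiving a bonus $\hat\gamma$.

**Definition 2.** Given $v$, a guess $\hat\gamma\in[0,b]$ and a width $w>0$, let $g_a=v^\top x_a$. An option $q\notin\{1,m\}$ is a *probe* if

$$\hat\gamma\le D_q\le\hat\gamma+w,\qquad M(g)\ge b,\qquad g_1\le0,\qquad Z(g)\le26.$$

To *collect a probe*, wait for a menu containing one, take the probe $q$ of least index, and record $x_q$ and $B=\mathbf 1_{y=q}$. There are two modes.

- In *adaptive mode*, recommend $q$. Rounds without a probe are ignored, so any recommendation may be made in them.
- In *non-adaptive mode*, always recommend option 1 and use $\hat\gamma=0$.

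### B. Tracking the Anchor

In adaptive mode, $\hat\gamma$ is the midpoint of an interval $J$ intended to contain $\gamma$. After a batch of probes, the algorithm *cuts* $J$. If most probes were accepted, it intersects $J$ with $[\hat\gamma-\Lambda w,\infty)$. Otherwise it intersects $J$ with $(-\infty,\hat\gamma+\Lambda w]$. The absolute constants $\Lambda$ and $C_1$ are fixed in Appendix D.

**Algorithm 1: Anchored Probing**

Let $s_j=0.9^j/(4b)$ and $w_j=\max\{s_j,4/\beta\}$. Let $L$ be the least index with $s_L\le\epsilon$, and put $\ell_j=1+\ln(L-j)$.

1. Put $\eta=\epsilon$ if $\beta<16b$, and $\eta=s_0$ otherwise. Recommend option 1 for $\lceil C_1d/(\eta\min\{\beta,b\})^2\rceil$ rounds. Let $v$ be the normalized mean of the chosen contexts. If $\beta<16b$, return $v$.
2. In adaptive mode, set $J=[0,b]$ and $i_0=\lceil\log_2(4b^2)\rceil$. Repeat $i_0$ times: collect $\lceil C_1i_0\rceil$ probes of width $w_0$, and cut $J$.
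3. For $j=0,\dots,L-1$:
   - Collect $n_j=\lceil C_1(d+\ell_j)(w_j/s_j)^2\rceil$ probes of width $w_j$. In adaptive mode, cut $J$.
   - Let $\hat u$ be the normalized sum of $B\,(x_q-(v^\top x_q)v)$ over these probes. If the sum is zero, use any unit vector orthogonal to $v$.
   - Replace $v$ by the normalization of $v+s_j\hat u/4$.
4. Return $v$.

## VI. Sample Complexity Analysis

### A. Upper Bound for Anchored Probing

**Theorem 3 (Sample Complexity of Anchored Probing).** *Assume (1), and let $\beta\in(0,\infty]$, $\theta\in S^{d-1}$ and $\gamma\in[0,b]$. With probability at least $3/4$, Algorithm 1 returns $v$ with $\|v-\theta\|\le\epsilon$ within $C\Psi(\rho(\gamma))$ rounds in adaptive mode, or within $C\Psi(b)$ rounds in non-adaptive mode. Consequently,*

$$T_{\rm ad}=\Theta(\Psi(\rho)),\qquad T_{\rm na}=\Theta(\Psi(b)).$$

The proof is in Appendix D. The algorithm uses neither $\gamma$ nor $\Gamma$, and each round takes $O(Ad)$ operations.

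### B. Comparison of Adaptive and Non-adaptive Recommendations

**Corollary 1 (Advantage of Adaptivity).** *Assume (1) and $\epsilon\le1/(A\ln A)$. Up to absolute constants, the sample complexities are as follows.*

| | $\beta\le b$ | $b\le\beta\le\rho$ | $\rho\le\beta\le1/\epsilon$ | $\beta\ge1/\epsilon$ |
|---|---|---|---|---|
| $T_{\rm na}$ | $d/(\beta^2\epsilon^2)$ | $d/(b\beta\epsilon^2)$ | $d/(b\beta\epsilon^2)$ | $d/(b\epsilon)$ |
| $T_{\rm ad}$ | $d/(\beta^2\epsilon^2)$ | $d/(\beta^2\epsilon^2)$ | $d/(\rho\beta\epsilon^2)$ | $d/(\rho\epsilon)$ |

*The lower bound of Theorem 2 becomes $cdA/(b\epsilon)$.*

The proof is in Appendix E. Adaptivity gains only a constant factor when $\beta\le b$. The gain then grows linearly in $\beta$ until it saturates at order $e^{\gamma b-\gamma^2/2}$. For fixed $\gamma>0$, this factor grows faster than every power of $\ln A$.

## VII. Conclusion

Within the range (1) and for anchors in $[0,b]$, we have determined the sample complexity of the user non-compliance model with Gaussian options. At low noise and high accuracy, the full menu improves the binary rate $d/\epsilon$ by a factor of order $\sqrt{\ln A}$. Adaptive recommendations raise this factor to $\rho$, which can be of order $A$.

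We have not optimized the constants or run experiments. We give no matching upper bound for $\gamma>b$. The case $d<\ln A$ and non-Gaussian menus also remain open.

## Appendix: Proof Details

### A. Preliminary Lemmas

Let $M_n$ be the maximum of $n$ independent standard normal variables. We use the standard bounds $0\le\mathbb EM_A\le Cb$, $\mathbb E\max_a(\theta^\top x_a)^2\le Cb^2$ and $\mathbb E\max_a\|x_a\|^2\le C(d+\ln A)\le Cd$.

For $\gamma\in[0,b]$, we have $A\phi(b-\gamma+x)=\rho(\gamma)e^{-(b-\gamma)x-x^2/2}$. Hence, for all real $M$ and $u$,

$$A\phi(M-\gamma+u)\le\rho(\gamma)\,e^{b(b-M)_+}\,e^{b|u|}.\tag{2}$$

**Lemma 1.** *(i) If $A/3\le n\le A$, then $\mathbb Ee^{2b(b-M_n)_+}\le C$.*

*(ii) Let $g$ have $A-1$ or $A$ independent standard normal coordinates. For $\gamma\in[0,b]$ and $\lambda\ge2b$,*

$$\mathbb E\sum_{a\ne m}e^{-\lambda|D_a-\gamma|}\le C\rho(\gamma)/\lambda.$$

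*In particular, $\mathbb EZ(g)\le C$.*

*Proof.* (i) If $b\le3$, bound $M_n$ below by one of its normal variables. Otherwise put $x_0=b-3/b$. The function $n\ln\Phi$ is concave and negative. Its slope at $x_0$ is at least $A\phi(x_0)/3\ge be^{5/2}/3\ge3b$. Thus $\Pr(M_n\le x_0-t)\le e^{-3bt}$ for $t\ge0$, which gives the claim.

(ii) Let $n+1$ be the number of coordinates, so that $n\ge A/3$. The expectation equals

$$(n+1)\,\mathbb E\int_0^\infty\phi(M_n-u)e^{-\lambda|u-\gamma|}\,du.$$

Apply (2), part (i) and $\lambda-b\ge\lambda/2$. The last claim is the case $\gamma=0$, $\lambda=2b$. ∎

We work in local coordinates around a unit vector $v$. Write

$$\theta=\frac{v+h}\kappa,\qquad h\perp v,\qquad\kappa=\sqrt{1+\|h\|^2},$$

so that $\|h\|$ is the tangent of the angle between $v$ and $\theta$. Put $g_a=v^\top x_a$ and $\xi_a=h^\top x_a+\kappa G_a/\beta$. The user maximizes $g_a+\xi_a+\kappa\gamma\mathbf 1_{a=r}$. For fixed $h$, the $\xi_a$ are i.i.d. and independent of $g$.

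Call $w$ *admissible* if $\max\{\|h\|,4/\beta\}\le w\le1/(4b)$. In that case $\kappa\le\sqrt2$, and $0\le(\kappa-1)\gamma\le w$ for $\gamma\in[0,b]$.

**Lemma 2.** *If $w$ is admissible, then $\mathbb Ee^{|\xi_a|/w}\le C$. For every fixed vector $U$ indexed by a nonempty set of options,*

$$\mathbb E\exp\big(|M(U+\xi)-M(U)|/w\big)\le CZ(U).$$

*Proof.* We have $|\xi_a|/w\le|\zeta|+|G_a|/2$, where $\zeta$ is standard normal and independent of $G_a$. This gives the first claim.

Let $N=M(U+\xi)-M(U)$, and let $m$ and $D_a$ refer to $U$. Then $e^{N/w}\le\sum_ae^{-D_a/w}e^{\xi_a/w}$ and $e^{-N/w}\le e^{-\xi_m/w}$. Take expectations, using $1/w\ge2b$ and $Z(U)\ge1$. ∎

**Lemma 3.** *For every unit $v$, $\hat\gamma\in[0,b]$ and $w>0$, a menu contains a probe with probability at least $c\min\{1,\rho(\hat\gamma)w\}$.*

*Proof.* Write $M=M(g)$. Since $1-\Phi(b)\le\phi(b)/b=1/A$,

$$\Pr(b\le M\le b+1/b)=\int_b^{b+1/b}A\phi\,\Phi^{A-1}\ge c.$$

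Independently of $M$, we have $m\ne1$ with probability at least $2/3$. Condition on such values of $M$ and $m$. The other coordinates are independent, with density $\phi/\Phi(M)$ on $(-\infty,M)$. In particular, $g_1\le0$ with probability at least $1/2$. Condition on this too.

Put $w'=\min\{w,1/\rho(\hat\gamma)\}\le1/b$ and $S=[M-\hat\gamma-w',M-\hat\gamma]$. Every point of $S$ lies within $1/b$ of $b-\hat\gamma$, so $A\phi\ge c\rho(\hat\gamma)$ on $S$. Therefore, one of the remaining $A-2\ge A/3$ coordinates falls in $S$ with probability at least $c\rho(\hat\gamma)w'$.

Condition on the first index $q$ for which this happens. The interval $S$ lies to the right of $-1.25$, and $\Phi(-1.25)>0.1$. So each coordinate outside $\{1,m,q\}$ has conditional density at most $10\phi$. By (2), the conditional mean of $Z(g)$ is at most

$$3+10\int_0^\infty A\phi(M-u)e^{-2bu}\,du\le13.$$

Markov's inequality gives $Z(g)\le26$ with conditional probability at least $1/2$. ∎

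### B. Proof of Theorem 1

In the adaptive case, fix $\gamma\in\Gamma$ and put $\rho_*=\rho$. In the non-adaptive case, draw $\gamma$ uniformly from $\Gamma$ and put $\rho_*=b$.

Fix $v$, let $k=d-1$, and take $s\in[1600\epsilon,1/(4b)]$. Independently of $\gamma$, draw $h$ from $\mathcal N(0,\frac{s^2}{2k}\mathbf I_k)$ on $v^\perp$, conditioned on $\|h\|<s$. Let $\mathcal I$ be the mutual information between $h$ and the record of $T$ rounds. This record consists of $\gamma$, the learner's random seed, the menus and the choices.

We write $g'_a=\theta^\top x_a$ for the true utilities, with top index $m'$ and gaps $D'_a$. We also put $z_a=x_a-g'_a\theta$. Given $h$, the vectors $z_a$ are independent of $g'$.

**Step 1: Information required.** We use the volume form of Fano's argument [14]. The event $\|h\|<s$ has Gaussian probability at least $1/2$, so the prior density is at most $2(k/(\pi s^2))^{k/2}$.

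For two parameters in the support, the identities $h=\kappa\theta-v$ and $\kappa=1/(v^\top\theta)$ give

$$\|h_1-h_2\|\le(\kappa_1+\kappa_1\kappa_2)\|\theta_1-\theta_2\|\le4\|\theta_1-\theta_2\|.$$

Thus a fixed estimate is accurate only for $h$ in a ball of radius $8\epsilon$. This ball has volume at most $(2\pi e/k)^{k/2}(8\epsilon)^k$, and hence prior mass at most $(40\epsilon/s)^k$. Data processing, applied to the success event under the joint law and under the product of the marginals, gives

$$\mathcal I\ge\frac{3k}4\ln\frac s{40\epsilon}-\ln2\ge\frac d8\ln\frac s\epsilon.\tag{3}$$

**Step 2: A Fisher information bound.** Suppose $\beta<\infty$. If $\pi$ is $\mathcal N(0,\sigma^2\mathbf I)$ conditioned on an open convex set, then

$$\operatorname{Ent}_\pi F\le\frac{\sigma^2}2\,\mathbb E_\pi\frac{\|\nabla F\|^2}F$$

for positive Lipschitz $F$ [15]. Following [16], apply this logarithmic Sobolev inequality to the likelihood $\mathcal L$ and integrate over records:

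$$\mathcal I\le\frac{s^2}{4k}\,\mathbb E\|\nabla_h\ln\mathcal L\|^2.\tag{4}$$

The score of one round is the projection of $\frac\beta\kappa(z_y-\sum_ap_az_a)$ onto $v^\perp$. These scores are martingale differences, so their second moments add. Centering at the most likely option in place of the mean bounds each conditional second moment by

$$4\beta^2\,(1-\max_ap_a)\max_a\|z_a\|^2.$$

The expectation of this quantity is always at most $Cd\beta^2$. Moreover, the most likely option is $m'$ or $r$, so

$$1-\max_ap_a\le\sum_{a\ne m'}e^{-\beta D'_a}+\mathbf 1_{r\ne m'}\,e^{-\beta|D'_r-\gamma|}.$$

Suppose $\beta\ge2b$. By Lemma 1, the sum has mean at most $Cb/\beta$. In the adaptive case, bound the last term by its sum over all possible $r$, which has mean at most $C\rho/\beta$. In the non-adaptive case, $\gamma$ is independent of $(h,X,r)$, and averaging over $\gamma$ bounds the last term by $8b/\beta$.

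All the resulting bounds are independent of the $z_a$ given $h$. Each round therefore contributes at most $Cd\beta\rho_*$. For $\beta<2b$ this follows already from the bound $Cd\beta^2$. By (4),

$$\mathcal I\le CTs^2\beta\min\{\beta,\rho_*\}.\tag{5}$$

**Step 3: An entropy bound.** Suppose $4/s\le\beta\le\infty$, so that $s$ is admissible. We show that

$$\mathcal I\le CT\min\{1,\rho_*s\}.\tag{6}$$

In a given round, let $f=\arg\max_a(g_a+\xi_a)$ be the unanchored favorite, and let $B=\mathbf 1_{y=r}$. If $B=0$, then $y=f$. By the chain rule, $\mathcal I$ is at most the sum over rounds of

$$H(f\mid X)+H(B\mid X,r,\gamma).$$

We bound each entropy by the logarithmic loss of a predictor.

*The favorite.* Predict $f=a$ with probability proportional to $e^{g_a/s}$. The loss is at most $D_f/s+\sum_{a\ne m}e^{-D_a/s}$. The sum has mean at most $Cbs$ by Lemma 1.

Fix $h$. The index $f$ depends only on $g'$ and $G$. The variables $g_a-g'_a/\kappa=v^\top z_a$ are centered and independent of both. Hence

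$$\mathbb ED_f=(1-1/\kappa)\,\mathbb EM_A+\mathbb ED'_f/\kappa\le Cbs^2+\mathbb ED'_f.$$

If $\beta=\infty$, then $D'_f=0$. Otherwise, use $\Pr(f=a\mid g')\le e^{-\beta D'_a}$ and $ue^{-\beta u}\le\beta^{-1}e^{-\beta u/2}$. Lemma 1 then gives $\mathbb ED'_f\le Cb/\beta^2\le Cbs^2$. It follows that $H(f\mid X)\le Cbs$.

*The compliance bit.* Since $bs\le1/4$ and the bit has entropy at most $\ln2$, it remains to bound its entropy by $C\rho_*s$.

Suppose that $W$ is a function of $(X,r,\gamma)$, and that $\Delta\ge0$ is a random variable such that $B=\mathbf 1_{W>0}$ whenever $|W|>\Delta$. Predicting $B=1$ with probability $1/(1+e^{-W/s})$ gives

$$H(B\mid X,r,\gamma)\le\mathbb E\psi(W,\Delta),\qquad\psi(u,\Delta)=e^{-|u|/s}+\frac{|u|}s\mathbf 1_{|u|\le\Delta}.$$

In the adaptive case, let the subscript $-a$ delete coordinate $a$, and define

$$W_a=g_a+\gamma-M(g_{-a}),\qquad\Delta_a=|\xi_a|+|M(g_{-a}+\xi_{-a})-M(g_{-a})|+s.$$

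The pair $(W_r,\Delta_r)$ has the required property. Whatever rule selects $r$, summing over its possible values bounds the entropy by $A\,\mathbb E\psi(W_1,\Delta_1)$.

The variable $g_1$ is independent of $(g_{-1},\Delta_1)$. Integrating over it with (2) gives

$$\begin{aligned}A\,\mathbb E\psi(W_1,\Delta_1)&\le\rho(\gamma)\,\mathbb E\Big[e^{b(b-M(g_{-1}))_+}\int\psi(u,\Delta_1)e^{b|u|}\,du\Big]\\&\le C\rho s\,\mathbb E\big[e^{b(b-M(g_{-1}))_+}\,e^{\Delta_1/(2s)}\big].\end{aligned}$$

Here we used $b\le1/(4s)$ to bound the integral by $3s+(\Delta_1^2/s)e^{\Delta_1/(4s)}$. Given $h$, the first two terms of $\Delta_1$ are independent, so Lemmas 1 and 2 give $\mathbb Ee^{\Delta_1/s}\le C$. Cauchy–Schwarz and Lemma 1(i) now bound the entropy by $C\rho s$.

In the non-adaptive case, note that almost surely $B=1$ exactly when $g_r+\xi_r+\kappa\gamma\ge M(g+\xi)$. We may therefore take

$$W=\gamma-D_r,\qquad\Delta=|\xi_r|+|M(g+\xi)-M(g)|+s.$$

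Now $\gamma$ has density $4b$ on $\Gamma$ and is independent of $(D_r,\Delta)$. Thus $\mathbb E\psi(W,\Delta)\le4b(2s+\mathbb E\Delta^2/s)$.

The prior of $h$ is isotropic on $v^\perp$ and independent of $(X,r)$, so

$$\mathbb E(h^\top x_r)^2\le\frac{s^2}k\,\mathbb E\max_a\|x_a\|^2\le Cs^2.$$

Also, $G_r$ is standard Gumbel. Together with Lemmas 1 and 2, this gives $\mathbb E\Delta^2\le Cs^2$. The entropy is at most $Cbs$, which proves (6).

**Step 4: Combining the bounds.** It suffices to obtain each term of $\Psi(\rho_*)$ separately.

- Take $s=1600\epsilon$ in (3) and (5). This gives the two terms involving $\beta$, which vanish if $\beta=\infty$.
- With the same $s$, (3) and (6) give $T\ge cd/(\rho_*\epsilon)$ if $\beta\ge4/s$. Otherwise, $1/(\rho_*\epsilon)\le C/(\rho_*\beta\epsilon^2)$.
- With $s=1/(4b)$, (3) and (6) give $T\ge cd\ln(1/(b\epsilon))$ if $\beta\ge16b$. Otherwise, $\ln(1/(b\epsilon))\le1/(b\epsilon)^2\le256/(\beta\epsilon)^2$. ∎

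For the remark after Theorem 1, let $\beta=\infty$, $\gamma>b$ and $s=1600\epsilon\le1/(4\gamma)$. Then $(\kappa-1)\gamma\le s$ still holds. In the adaptive part of Step 3, use $A\phi\le A$ in place of (2). This gives $\mathcal I\le CTAs$, and (3) gives $T\ge cd/(A\epsilon)$.

### C. Proof of Theorem 2

Use the prior and notation of Appendix B with $s=1600\epsilon$, so that (3) holds. Represent each observation as a randomly ordered pair $(x,x')$ and a bit identifying the winner.

Relative to two independent standard Gaussian vectors, the pair has density

$$\frac A2\,\Phi\big(\max\{\theta^\top x,\theta^\top x'\}\big)^{A-2}.$$

With $M=M(g')$, its score is the projection of $\frac{(A-2)\phi(M)}{\kappa\Phi(M)}z_y$ onto $v^\perp$. Given $h$, the vector $z_y$ is standard Gaussian on $\theta^\perp$ and independent of $M$. So the score is centered, and its second moment is at most

$$k\,\mathbb E\Big[\Big(\frac{A\phi(M_A)}{\Phi(M_A)}\Big)^2\Big]=\frac{kA}{A-2}\,\mathbb E\big[(A\phi(M_{A-2}))^2\big]\le Ckb^2,$$

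by (2) and Lemma 1(i). By (4), the $T$ pairs carry information at most $CTs^2b^2$.

Predict the winner by the logit rule with utilities $g_a/s$. The loss is at most $e^{(g_j-g_y)/s}$. Given $h$, $g'$ and $j$, the difference $g_j-g_y$ is normal with mean $-D'_j/\kappa$ and variance at most $2s^2$. By Lemma 1, the expected loss is at most

$$\frac e{A-1}\,\mathbb E\sum_{a\ne m'}e^{-D'_a/(\kappa s)}\le\frac{Cbs}A.$$

Therefore $\mathcal I\le CT(s^2b^2+bs/A)$. Comparing with (3) proves the theorem. ∎

### D. Proof of Theorem 3

In the failure probabilities below, $c$ and $C$ do not depend on $C_1$. Put $\rho_*=\rho(\gamma)$ in adaptive mode and $\rho_*=b$ otherwise.

**Step 1: The initial estimate.** For finite $\beta$ and $r=1$, Gaussian integration by parts gives

$$\mu_0:=\mathbb E\,\theta^\top x_y=\beta\,\mathbb E\sum_ap_a(1-p_a)\ge\beta\,\mathbb E(1-\max_ap_a).$$

Apply Lemma 3 with $v=\theta$, $\hat\gamma=0$ and $w=1/\beta$. When a probe $q$ exists, we have $g_1+\gamma\le b\le M(g)$. Thus $m$ is a most likely option and $p_q\ge p_m/e$, which forces $p_m<3/4$. Hence $\mu_0\ge c\min\{\beta,b\}$. Dominated convergence extends this to $\beta=\infty$.

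Consider the mean of the $n$ chosen contexts in line 1. Its component along $\theta$ has mean $\mu_0$ and variance at most $Cb^2/n$. Its orthogonal component has expected squared norm at most $d/n$.

Since $\eta\le1/(4b)$, Chebyshev's and Markov's inequalities apply as follows. Except with probability $C/C_1$, the first component is at least $\mu_0/2$ and the second has norm at most $\eta\mu_0/2$. Then $\|h\|\le\eta$.

If $\beta<16b$, this takes $O(d/(\beta\epsilon)^2)$ rounds and completes the proof. Otherwise it takes $O(d)$ rounds. Assume $\beta\ge16b$ from now on, so that $w_0=1/(4b)$.

**Step 2: The response to a probe.** Let $w$ be admissible. Condition on $g$, and suppose that it determines a probe $q$. For $a\ne q$, put $U_a=g_a$ in adaptive mode and $U_a=g_a+\gamma\mathbf 1_{a=1}$ otherwise. Definition 2 gives $M(U)=M(g)$ and $Z(U)\le27$.

Let $\delta=\gamma-\hat\gamma$ in adaptive mode and $\delta=0$ otherwise. Comparing $q$ with its best competitor gives $B=\mathbf 1_{\xi_q+R>0}$, where $R$ is conditionally independent of $(x_q,G_q)$ and

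$$|R-\delta|\le|M(U+\xi)-M(U)|+2w.$$

By Lemma 2, we can fix an absolute constant $\Lambda\ge1$ such that

$$\Pr\big(|\xi_q|+|R-\delta|<\Lambda w\,\big|\,g\big)\ge2/3.\tag{7}$$

**Step 3: The anchor interval.** By (7), the acceptance probability is at least $2/3$ if $\delta\ge\Lambda w$, and at most $1/3$ if $\delta\le-\Lambda w$. Given the past, the probes in a batch are i.i.d. By Hoeffding's inequality, a cut based on $n$ probes removes $\gamma$ with probability at most $e^{-n/18}$.

A cut reduces $|J|$ to at most $|J|/2+\Lambda w$. After line 2 of the algorithm, we therefore have $|J|\le2^{-i_0}b+2\Lambda w_0\le3\Lambda w_0$. Moreover, $\gamma\in J$ except with probability $i_0e^{-C_1i_0/18}$.

We maintain the following invariant at the start of stage $j$:

$$\|h\|\le s_j,\quad\text{and in adaptive mode}\quad\gamma\in J,\ \ |J|\le3\Lambda w_j.\tag{8}$$

The bound on $|J|$ is preserved because $2.5w_j\le3w_{j+1}$. Under (8), the width $w_j$ is admissible, and (7) gives $|R|\le3\Lambda w_j$ with probability at least $2/3$.

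**Step 4: The direction update.** Assume (8) and drop the index $j$. If $\|h\|<s/2$, then $\|h-s\hat u/4\|\le0.75s$ for every $\hat u$.

Suppose instead that $\|h\|\ge s/2$. Put $\bar h=h/\|h\|$ and $\zeta=\bar h^\top x_q$. The probe is selected using $g$ alone, so $\zeta$ is standard normal and

$$\mu:=\mathbb E[B\zeta]=\mathbb E\,\phi\Big(\frac{R+\kappa G_q/\beta}{\|h\|}\Big).$$

We claim that $\mu\ge cs/w$.

- If $w=s$, the argument of $\phi$ is bounded by an absolute constant whenever $|R|\le3\Lambda w$ and $|G_q|\le1$. This event has probability at least $c$.
- If $w=4/\beta>s$, condition on a value of $R$ with $|R|\le3\Lambda w$. The argument lies in $[-1,1]$ when $G_q$ falls in an interval of length $2\beta\|h\|/\kappa\ge s/w$. That interval is contained in $[-12\Lambda-4,12\Lambda+4]$, where the Gumbel density is at least $c$.

Now consider the average of $B(x_q-g_qv)$ over the $n$ probes. Since $|B\zeta|\le|\zeta|$, its component along $\bar h$ is an average of sub-Gaussian variables. It is at least $\mu/2$ except with probability $2e^{-cn\mu^2}$.

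Given all the bits $B$, its component orthogonal to $v$ and $\bar h$ is a centered Gaussian vector with covariance at most $\mathbf I/n$. The norm of this vector exceeds $(\sqrt d+\sqrt{2t})/\sqrt n$ with probability at most $e^{-t}$.

We have $n\mu^2\ge cC_1(d+\ell)$. For large $C_1$, except with probability $3e^{-cC_1\ell}$, the first component is therefore at least $\mu/2$ and the second has norm at most $\mu/20$. Then $\|\hat u-\bar h\|\le1/10$, and

$$\|h-s\hat u/4\|\le\|h\|-s/4+s/40\le0.775s.$$

Radial projection from $v+v^\perp$ to the sphere does not increase path lengths. In both cases, the updated $v$ thus makes an angle of at most $0.775s$ with $\theta$. Since $s\le1/3$, the tangent of this angle is at most $0.9s$. This restores (8).

The total failure probability is at most

$$C/C_1+i_0e^{-C_1i_0/18}+4\sum_{i\ge1}e^{-cC_1(1+\ln i)}.$$

Fix $C_1$ so that this is at most $1/10$. Without a failure, the output satisfies $\|v-\theta\|\le\|h\|\le s_L\le\epsilon$.

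**Step 5: Counting rounds.** In line 2, $\rho(\hat\gamma)w_0\ge1/4$. By Lemma 3, that line takes $O(i_0^2)=O(d)$ rounds in expectation.

Under (8) in adaptive mode, $|\hat\gamma-\gamma|\le C/b$. Hence $\rho(\hat\gamma)\ge c\rho_*$ in both modes. By Lemma 3, the expected length of stage $j$ is at most

$$Cn_j\Big(1+\frac1{\rho_*w_j}\Big)\le C(d+\ell_j)\Big(1+\frac1{\beta^2s_j^2}+\frac1{\rho_*\beta s_j^2}+\frac1{\rho_*s_j}\Big).$$

We have $1/s_j\le0.9^{L-1-j}/\epsilon$ and $L\le C\ln(1/(b\epsilon))$. Summing over $j$ gives at most $C\Psi(\rho_*)+CL(1+\ln L)$.

If $L\le20d$, the last term is at most $CdL\le C\Psi(\rho_*)$. If $L>20d$, then $\rho_*\le A\le e^{L/20}$ and $\epsilon\le e^{-(L-1)/10}$. In that case the last term is at most $Ce^{L/20}\le C/(\rho_*\epsilon)$.

Thus the expected number of rounds, counted until termination or the first failure, is at most $C\Psi(\rho_*)$. By Markov's inequality, ten times this budget is exceeded with probability at most $1/10$. Stopping at that budget gives a learner with success probability at least $4/5$. Theorem 1 supplies the matching lower bounds. ∎

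### E. Proof of Corollary 1

The function $\epsilon\ln(1/\epsilon)$ increases on $(0,1/e)$. So $\epsilon\le1/(A\ln A)$ gives

$$\ln\frac1{b\epsilon}\le\frac C{A\epsilon}\le\frac C{\rho\epsilon},$$

and the logarithmic term of $\Psi$ can be dropped. Since $b\le\rho\le1/\epsilon$, comparing the other three terms gives the table. Finally, $1/(b\epsilon)\ge cA$, which gives the statement about Theorem 2. ∎

## References

[1] T. Zhou, J.-H. Cho and C. Wu, "The Nah Bandit: Modeling user non-compliance in recommendation systems," arXiv:2408.07897.

[2] D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," COLT, 2024; arXiv:2307.04191.

[3] P. M. Long, "On the sample complexity of PAC learning half-spaces against the uniform distribution," *IEEE Trans. Neural Networks*, 1995; and "An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution," *Information Processing Letters*, 2003.

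[4] H. Chardon, M. Lerasle and J. Mourtada, "Finite-sample performance of the maximum likelihood estimator in logistic regression," arXiv:2411.02137.

[5] J. Chen and A. Mazumdar, "Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design," arXiv:2608.17260.

[6] D. Mukherjee, M. Banerjee and Y. Ritov, "Optimal linear discriminators for the discrete choice model in growing dimensions," arXiv:1903.10063.

[7] J. Lee and M.-h. Oh, "Optimal design for multinomial logit model with applications to best assortment identification," arXiv:2605.25592.

[8] Y. Zhao and K.-S. Jun, "Towards optimality in active preference learning," arXiv:2602.01581.

[9] M.-F. Balcan, A. Broder and T. Zhang, "Margin based active learning," COLT, 2007.

[10] R. A. Servedio, "On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm," COLT, 1999.

[11] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Physical Review B*, 1981.

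[12] N. Della Penna, M. D. Reid and D. Balduzzi, "Compliance-aware bandits," arXiv:1602.02852.

[13] D. Ngo, L. Stapleton, V. Syrgkanis and Z. S. Wu, "Incentivizing compliance with algorithmic instruments," arXiv:2107.10093.

[14] J. C. Duchi and M. J. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669.

[15] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geometric and Functional Analysis*, 2000.

[16] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors," ISIT, 2019.
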